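# How Many Kernel Evaluations Does Approximate Kernel Selection Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximate kernel selection ranks candidate kernels by approximate values of a criterion, usually computed from a surrogate of the kernel matrix. This article asks how much of the matrix such a ranking requires. We consider the regularized empirical error and the in-sample prediction error, with regularization parameter $\mu$ and tolerance $\epsilon$, and assume only that kernels and labels are bounded. Up to logarithmic factors, $\mu^{-2}+\mu^{-1}\epsilon^{-2}$ kernel evaluations per candidate suffice for every sample size, and this number is necessary. If the evaluations must be chosen in advance, the answer becomes $\mu^{-2}\epsilon^{-2}$. The problem therefore has a threshold. Slightly below $\mu^{-2}$ evaluations, a good kernel cannot be distinguished from a bad one. Slightly above it, both criteria can be computed to within $\sqrt\mu$. The optimal algorithm is polynomially cheaper than substituting a Nyström approximation, however the columns are chosen.**

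***Index Terms*— Adaptive sampling, approximate consistency, kernel selection, lower bounds, query complexity.**

## I. Introduction

A kernel method can only be as good as its kernel, which is usually chosen by minimizing a criterion over a list of candidates. For $l$ data points, exact evaluation of the usual criteria reads all $l^2$ entries of each kernel matrix. Ding *et al.* [1] observed that an approximate value is enough to compare candidates. They substituted multilevel circulant matrix (MCM) and Nyström approximations into two criteria, and called a method strongly approximately consistent if its error vanishes as $l$ grows.

Their observation can be pushed further. Selection needs one number per candidate, whereas a matrix approximation describes every data point. It is then natural to ask how many kernel evaluations that number costs, and whether substituting an approximate matrix is the cheapest way to obtain it.

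We answer both questions for both criteria of [1]. With regularization parameter $\mu$ and tolerance $\epsilon$, the optimal cost per candidate is
$$\widetilde\Theta\Big(\frac1{\mu^2}+\frac1{\mu\epsilon^2}\Big).$$
At $\epsilon=\sqrt\mu$, this is about $\mu^{-2}$. At the same tolerance, every nonadaptive estimator and every Nyström substitution needs $\Omega(\mu^{-3})$ evaluations, and reading the full kernel matrix of a subsample needs $\Omega(\mu^{-4})$.

The main obstacle is that a fraction $\mu$ of the points can have ridge residuals of order $\mu^{-1/2}$. Such points change the criteria by a constant, and counting them accurately requires a look at $\mu^{-1}\epsilon^{-2}$ points. An optimal algorithm must therefore screen most of these points with only polylogarithmically many evaluations each. We construct such a screening rule.

Sections II and III discuss earlier work, and Section IV recalls the criteria. Section V states the main theorem and the lower bounds. Section VI gives the matching algorithms, and Section VII concludes. The longest proof is in the Supplement Material.

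## II. Related Work

MCM approximation [2] exploits data that lie near a grid. Nyström approximation [3] applies to any kernel, and its approximate consistency is studied in [1] and [4]. Ridge leverage score sampling [5] finds $\widetilde K$ with $0\preceq K-\widetilde K\preceq\epsilon\mu lI$ from $\widetilde O(l/(\mu\epsilon))$ entries, which gives the regularized empirical error to within $\epsilon$. The minimum of a quadratic function can also be estimated from a random principal submatrix [6], [7].

Kong and Valiant [8] estimate the quality of the best linear fit from fewer examples than learning requires, under fourth-moment conditions that exclude the rare points just described. Liu and Schäfer [9] reduce the bias of sketched ridge solutions. These works count examples or sketch rows rather than kernel evaluations.

Lower bounds on kernel evaluations are known when the output is a predictor [10] or a coefficient vector [11]. They do not apply to an algorithm that returns only a number or the name of a kernel. To our knowledge, the optimal cost of these two tasks has not been determined before.

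## III. Relations to Previous Works

The criteria and the idea of approximate consistency come from [1]. This article differs from that work in three respects. First, it makes no assumption on the geometry of the data or on the spectrum. Second, it tracks the dependence on $\mu$, which may tend to zero with $l$. Third, it proves lower bounds for all algorithms that access a kernel through its matrix entries.

The algorithm uses several existing ideas. Preconditioned iteration with a sampled Hessian is standard [12]. Multiplying the residuals of two independent fits is a form of double cross-fitting [13]. We shorten kernel expansions with the Gram–Schmidt walk [14], in the spirit of kernel thinning [15]. We also use the mistake-bound argument of online learning [16] and the allocation of samples across levels from multilevel Monte Carlo [17]. The new steps are the covariance bound of Lemma 3 and the screening rule of Lemma 4.

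The proof of Theorem 2 is inspired by $k$-fold Forrelation [18], [19], and by encodings of matrix products into linear systems [20], [21]. The Forrelation problem of [19] has a gap that is exponentially small in $k$. We need a constant gap, so we use a different distribution and analyze it directly.

## IV. Kernel Selection Criteria

Let $y\in[-1,1]^l$, and let $K$ be a positive semidefinite $l\times l$ matrix with $K_{ii}\le1$. With $K_\mu=K+\mu lI$, the criteria of [1] are
$$\mathcal C_{\rm ree}=\mu y^{\rm T}K_\mu^{-1}y,\qquad 
\mathcal C_{\rm ipe}=\underbrace{\mu^2l\,y^{\rm T}K_\mu^{-2}y}_{\rm bias}+\underbrace{\tfrac{\sigma^2}{l}\operatorname{trace}(K^2K_\mu^{-2})}_{\rm variance}.$$
In [1], the bias term contains the noiseless outputs. Here $y$ is whichever vector is supplied, and $\sigma\in[0,1]$ is given.

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$ with $\|\phi_i\|\le1$, and let $P[\cdot]$ be the average over $i=1,\dots,l$. For a set of indices, $P$ gives its relative size. Put
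$$A=P[\phi\phi^{\rm T}]+\mu I,\qquad b=P[y\phi],\qquad w^*=A^{-1}b,\qquad r_w(i)=y_i-\langle w,\phi_i\rangle,$$
and $\|w\|_A^2=w^{\rm T}Aw$. Then $\mathcal C_{\rm ree}=P[y^2]-b^{\rm T}A^{-1}b\in[0,1]$, the bias term equals $P[r_{w^*}^2]$, and $\|w^*\|_A\le1$. Expanding both sides gives
$$P[r_wr_{w'}]+\mu\langle w,w'\rangle=\mathcal C_{\rm ree}+(w-w^*)^{\rm T}A(w'-w^*).\tag{1}$$

The number of candidates is $N$. The letters $c,C$ denote positive absolute constants. A tilde on $O$ or $\Theta$ hides powers of $\log(N/(\mu\epsilon))$.

## V. The Cost of Approximate Consistency

*Definition 1:* An algorithm knows $y,\mu,\sigma,\epsilon$ and may read entries of the candidate matrices. Its *cost* is the maximum number of entries read. It is *nonadaptive* if the positions read do not depend on the values found. An *$\epsilon$-estimator* returns the criterion of one matrix to within $\epsilon$. An *$\epsilon$-selector* returns a candidate whose criterion is within $\epsilon$ of the minimum. Both must succeed with probability at least $0.9$ on every input.

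*Theorem 1:* Let $N\ge2$ and $0<\mu,\epsilon\le c_0$, where $c_0$ is an absolute constant. For each of $\mathcal C_{\rm ree}$ and $\mathcal C_{\rm ipe}$, the least cost of an $\epsilon$-selector, in the worst case over $l$ and the input, is
$$\widetilde\Theta\big(N(\mu^{-2}+\mu^{-1}\epsilon^{-2})\big).$$
For nonadaptive selectors it is $\widetilde\Theta(N\mu^{-2}\epsilon^{-2})$. The same bounds, without the factor $N$, hold for $\epsilon$-estimators.

The lower bounds follow from Lemma 1 and Theorems 2 and 3. The upper bounds follow from Theorems 4 and 5.

Fix $y$. We call two distributions $\mathcal D_0,\mathcal D_1$ on kernel matrices *$Q$-hard* if they have two properties. First, under both criteria, every matrix from $\mathcal D_0$ is worse than every matrix from $\mathcal D_1$ by more than $2\epsilon$. Second, the acceptance probabilities of any test of cost $Q$ under the two distributions differ by at most $0.1$.

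*Lemma 1:* If a $Q$-hard pair exists, every $\epsilon$-estimator costs more than $Q$, and every $\epsilon$-selector costs more than $NQ/10$. The same holds with all tests and algorithms restricted to be nonadaptive.

*Proof:* The first claim is immediate. Given a selector of cost at most $NQ/10$, place the unknown matrix at a uniform position $j$ and fill the other positions independently from $\mathcal D_0$. Accept if the selector returns $j$ or tries to read more than $Q$ entries of candidate $j$. The acceptance probability is at least $0.9$ under $\mathcal D_1$. Under $\mathcal D_0$, the run is independent of $j$, so this probability is at most $1/N+1/10\le0.6$, a contradiction. ■

### A. The Cost of Small Regularization

*Theorem 2:* For $\mu,\epsilon\le c_0$ and every $l\ge1/\mu$, there is a $Q$-hard pair with $Q\ge c\mu^{-2}/\log^9(1/\mu)$. Both criteria are at least $0.2$ on $\mathcal D_0$ and at most $0.02$ on $\mathcal D_1$.

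The proof is in the Supplement Material. Combined with Theorems 4 and 5 at $\epsilon=\sqrt\mu$, it determines when the quasi-linear budget of [1] is compatible with a vanishing error.

*Corollary 1:* Let $\mu=l^{-a}$ with fixed $0<a\le1$. Both criteria can be estimated to within $l^{-a/2}$ at cost $\widetilde O(l^{2a})$. No estimator of cost $l^{2a}/\log^{10}l$ has vanishing worst-case error. Thus vanishing error at quasi-linear cost is possible if and only if $a\le1/2$.

### B. The Cost of Accuracy

*Theorem 3:* For $\mu,\epsilon\le c_0$ and all sufficiently large $l$, there is a $Q$-hard pair with $Q\ge c/(\mu\epsilon^2)$. Against nonadaptive tests, there is one with $Q\ge c/(\mu\epsilon)^2$.

*Proof:* Set all labels to $1$ and draw the features independently in $\mathbb R^2$. With probability $1-u\mu$, a feature equals $(\sqrt\mu,0)$. With probabilities $u\mu(1\pm\beta)/2$, it equals $(1,\pm1)/\sqrt2$, and we call the point rare. As $l\to\infty$,
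$$\frac A\mu\to\bar A=\begin{pmatrix}2-u\mu+u/2&u\beta/2\\u\beta/2&1+u/2\end{pmatrix},\qquad 
\frac b{\sqrt\mu}\to\bar b=\begin{pmatrix}1-u\mu+u\sqrt{\mu/2}\\u\beta\sqrt{\mu/2}\end{pmatrix}.$$
The variance term is at most $2/l$. With $\bar w=\bar A^{-1}\bar b$, the criteria therefore tend to $1-\bar b^{\rm T}\bar w$ and $1-\bar b^{\rm T}\bar w-\|\bar w\|^2$. Both limits are smooth in $(u,\beta,\sqrt\mu)$. At $\mu=0$ we have $\bar b=(1,0)$ and
$$\bar w=\Big(\frac2{4+u},0\Big)\ \text{ if }\beta=0,\qquad \bar w=\frac{(6,-2\beta)}{15-\beta^2}\ \text{ if }u=1.$$
Consider the segments $\{\beta=0,\ 1\le u\le2\}$ and $\{u=1,\ \frac12\le\beta\le\frac34\}$. Along each, the derivatives of the two limits have the same sign and are bounded away from zero, uniformly for small $\mu$. A step of length $C\epsilon$ thus changes both limits by at least $3\epsilon$. We condition on the criteria being within $\epsilon/3$ of their limits, which for large $l$ changes each distribution by at most $0.01$ in total variation. It remains to compare the unconditioned distributions.

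On the first segment, reveal the features of the at most $2Q$ points touched by a test. They are independent draws, each contributing Kullback–Leibler divergence $O(\mu\epsilon^2)$. Pinsker's inequality gives the first claim.

On the second segment, reveal which points are rare. This information has the same law under both distributions. The signs of rare points affect only off-diagonal entries between two rare points. A nonadaptive test reads at most $\mu^2Q$ such entries in expectation. Each involves two signs, and each sign contributes divergence $O(\epsilon^2)$. The total is $O(\mu^2\epsilon^2Q)$, which gives the second claim. ■

The proof shows that any estimator must touch $\Omega(\mu^{-1}\epsilon^{-2})$ points. Estimators that read a full principal submatrix therefore cost $\Omega(\mu^{-2}\epsilon^{-4})$.

Nyström substitution is suboptimal even with adaptively chosen columns. Let $K$ have $2s$ equal all-ones diagonal blocks, and let $y=\mathbf 1$. Then $\mathcal C_{\rm ree}=1-1/(1+2\mu s)$. A classical or modified Nyström matrix built from $s$ columns satisfies $\widetilde K\preceq K$ here, and it vanishes on at least half of the blocks. It overestimates $\mathcal C_{\rm ree}$ by at least $1/(2+4\mu s)$. Accuracy $\epsilon$ thus requires $s=\Omega(1/(\mu\epsilon))$, and the $s\times s$ core matrix alone costs $\Omega(\mu^{-2}\epsilon^{-2})$.

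## VI. Approximate Kernel Selection Algorithms

We estimate the left side of (1) for two independent, nearly unbiased solutions $w,w'$. Each may be at constant distance from $w^*$, but their errors will be nearly orthogonal.

First replace the sample by $l'=\lceil C\mu^{-4}\epsilon^{-2}\rceil$ uniform draws, which requires no kernel evaluations. Each of $P[y^2]$, $b$, and $A$ moves by at most $l'^{-1/2}$ in expected norm. Since $\|b\|\le1$ and $\|A^{-1}\|\le1/\mu$, the expected change in $\mathcal C_{\rm ree}$ is at most $4\mu^{-2}l'^{-1/2}$. The change is therefore at most $\epsilon/2$ with probability $0.99$. We may thus assume $\log l=\widetilde O(1)$ when estimating $\mathcal C_{\rm ree}$, and we take $\phi_i\in\mathbb R^l$.

Let $n$ be the least power of two with $n\ge\max\{2,1/\mu\}$. The *scales* are $t=1,2,4,\dots,n$, and their sum is $Z=2n-1$. An *expansion* is an explicit sum $v=\sum_j\alpha_j\phi_{i_j}$. Its *size* $S$ is $n+\|\alpha\|_1$ plus its number of terms. Computing $\langle v,\phi_i\rangle$ costs one evaluation per term.

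### A. Sampling by Residual Magnitude

We use the following result [14, Theorem 1.3]. Given vectors $v_j$ of norm at most one and $x^0\in[-1,1]^s$, a polynomial-time algorithm samples $x\in\{-1,1\}^s$ such that $Y=\sum_j(x_j-x_j^0)v_j$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

*Lemma 2:* Let $v$ have size $S$, let $t$ be a scale, and put $\Lambda=\sqrt{40\log(2(l+1)/\delta)}$. From the Gram matrix of its terms, one can sample an expansion $v_t$ on the same points such that, with probability at least $1-\delta$, it has at most $2\Lambda S/t$ terms and $\max_i|\langle v-v_t,\phi_i\rangle|\le t/2$.

*Proof:* Let $\eta=t/(2\Lambda)$ and $\psi_j=\operatorname{sign}(\alpha_j)\phi_{i_j}$. Write $|\alpha_j|=\eta(k_j+p_j)$ with $k_j$ a nonnegative integer and $0\le p_j<1$. Apply the cited result to the vectors $(\psi_j,1)/\sqrt2$ with $x^0_j=2p_j-1$. Put $\beta_j=(1+x_j)/2$ and $v_t=\eta\sum_j(k_j+\beta_j)\psi_j$.

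The inner product of $\sum_j(\beta_j-p_j)(\psi_j,1)$ with a fixed vector of norm at most one exceeds $\Lambda$ in absolute value with probability at most $2e^{-\Lambda^2/40}$. Take a union bound over the vectors $(\phi_i,0)$ and $(0,1)$. The former give the error bound. The latter bounds the number of terms by $\sum_j(k_j+\beta_j)\le\|\alpha\|_1/\eta+\Lambda\le2\Lambda S/t$. ■

The algorithm calls Lemma 2 a fixed number of times, polynomial in $1/(\mu\epsilon)$. Let $\delta$ be $0.01$ divided by that number. We analyze the idealized algorithm in which each call is conditioned on its own success. It can be coupled to agree with the real algorithm with probability $0.99$.

A *normalized residual* is a function $g(i)=a_i-\langle v,\phi_i\rangle$, with known $a_i\in[-1,1]$ and an expansion $v$, such that $P[g^2]\le1$ and $\|v\|^2\le n$. In particular, $|g|\le1+\sqrt n$. If $\omega\ge1+\|w\|_A$, then $r_w/\omega$ is a normalized residual.

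Let $\mathcal H_1$ contain all indices. For $t\ge2$, let $\mathcal H_t=\{i:|a_i-\langle v_t,\phi_i\rangle|\ge t\}$, so that
$$\{|g|\ge3t/2\}\subseteq\mathcal H_t\subseteq\{|g|\ge t/2\}.\tag{2}$$
Put $q(i)=\sum_tt\,\mathbf 1\{i\in\mathcal H_t\}$. Then
$$\max\{1,|g|/3\}\le q\le1+4|g|,\qquad P[q]\le5.\tag{3}$$
The upper bound sums a geometric series. For the lower bound when $|g|\ge3$, use the largest scale $t\le2|g|/3$.

A *trial* picks the scale $t$ with probability $t/Z$, draws a uniform index $i$, and accepts it if $i\in\mathcal H_t$. Index $i$ is thus accepted with probability $q(i)/(Zl)$. On acceptance we compute $g(i)$ and $q(i)$ exactly, using at most $S$ evaluations. The expected cost of a trial is at most
$$\sum_t\frac tZ\cdot\frac{2\Lambda S}t+\frac{5S}Z=\widetilde O(S/n).\tag{4}$$

### B. Nearly Unbiased Solutions

Draw $m=\lceil Cn\log(100l)\rceil\ge4n$ uniform indices. Let $\widehat\Sigma$ be the average of their $\phi_i\phi_i^{\rm T}$, and put $M=\widehat\Sigma+\mu I$. The vectors $z_i=A^{-1/2}\phi_i$ satisfy
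$$\|z_i\|^2\le n,\qquad P[zz^{\rm T}]\preceq I.\tag{5}$$
The matrices $z_iz_i^{\rm T}+\mu A^{-1}$ are positive semidefinite, with mean $I$ and norm at most $n+1$. By the matrix Chernoff inequality [22], $\frac45A\preceq M\preceq\frac65A$ except with probability $2le^{-cm/n}\le0.01$. Fix such an $M$. Then $\omega(w)=1+2\|w\|_M$ is computable from Gram matrices and lies between $1+\|w\|_A$ and $1+3\|w\|_A$. Let $T$ be the least integer with $4^{-T}\le\mu\epsilon/4$.

**Algorithm 1** Nearly Unbiased Solution

1. Set $w_0=0$. For $k=0,\dots,T-1$, perform steps 2–4.
2. Run $mZ$ trials for the normalized residual $r_{w_k}/\omega(w_k)$.
3. Set $d_k=\frac1m\sum_{\text{accepted }i}r_{w_k}(i)\phi_i/q(i)$.
4. Set $w_{k+1}=M^{-1}(\widehat\Sigma w_k+d_k)$.
5. Return $w_T$.

*Lemma 3:* The expected cost of Algorithm 1 and the expected squared size of $w_T$ are $\widetilde O(n^2)$. Moreover, $\mathbb E\,\omega(w_T)^2\le49$, and $e=A^{1/2}(w_T-w^*)$ satisfies
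$$\|\mathbb Ee\|\le4^{-T},\qquad \mathbb E\|e\|^2\le1,\qquad\|\mathbb E\,ee^{\rm T}\|_{\rm F}=O(n^{-1/2}).$$

*Proof:* Write $r=r_{w_k}$, $\omega=\omega(w_k)$, and $e_k=A^{1/2}(w_k-w^*)$. The matrix $B=A^{1/2}M^{-1}A^{1/2}$ satisfies $\|I-B\|\le1/4$. Given the past and $q$, the mean of $d_k$ is $P[r\phi]$. Hence
$$e_{k+1}=(I-B)e_k+B\xi_k,$$
where $\xi_k$ has conditional mean zero and conditional covariance at most $m^{-1}P[r^2zz^{\rm T}/q]$. Since $\|e_0\|\le1$, the bound on the mean follows.

By (1), $P[r^2]\le1+\|e_k\|^2$. Using $q\ge1$ and (5),
$$\mathbb E\|e_{k+1}\|^2\le\frac1{16}\mathbb E\|e_k\|^2+\frac{25n}{16m}\big(1+\mathbb E\|e_k\|^2\big).$$
Induction gives $\mathbb E\|e_k\|^2\le1$. As $\omega\le4+3\|e_k\|$, also $\mathbb E\omega^2\le49$.

For the Frobenius bound, let $g=r/\omega$. By (3), $r^2/q\le3\omega^2|g|$. For every symmetric $X$, Cauchy–Schwarz and (5) give
$$P\big[|g|\,z^{\rm T}Xz\big]\le P\big[(z^{\rm T}Xz)^2\big]^{1/2}\le\big(nP[z^{\rm T}X^2z]\big)^{1/2}\le\sqrt n\,\|X\|_{\rm F}.$$
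Thus $\|P[|g|zz^{\rm T}]\|_{\rm F}\le\sqrt n$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\mathbb E\xi_k\xi_k^{\rm T}\|_{\rm F}\le147\sqrt n/m$. The covariance $V_k$ of $e_k$ satisfies $V_0=0$ and
$$V_{k+1}=(I-B)V_k(I-B)+B\,\mathbb E[\xi_k\xi_k^{\rm T}]B.$$
Therefore $\|V_T\|_{\rm F}=O(n^{-1/2})$. The mean adds at most $16^{-T}$.

Finally, step 4 is equivalent to $\mu w_{k+1}=d_k+\widehat\Sigma(w_k-w_{k+1})$. This expresses $w_{k+1}$ on the newly accepted points and the $m$ points of $\widehat\Sigma$. Taking inner products with the latter gives an invertible $m\times m$ system for the unknown coefficients.

The number of accepted points is conditionally binomial with mean at most $5m$. The $\ell_1$ norm of the coefficients of $d_k$ has conditional mean $P[|r|]$ and variance at most $P[r^2]/m$. That of the other term is at most $\|w_k-w_{k+1}\|_M\le2(\|e_k\|+\|e_{k+1}\|)$. Hence every iterate has expected squared size $O(m^2)$. This bounds the cost of the Gram matrices, and (4) bounds the cost of the trials. ■

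### C. Screening for Large Residuals

We must now average $r_wr_{w'}$ over about $n^2$ points, although we can afford only about $n$ exact residuals. The test $\mathcal H_t$ costs about $n/t$ and detects residuals of order $t$. The next lemma learns a test of the same cost that detects enough of the residuals of order $\sqrt t$.

*Lemma 4:* Let $g$ be a normalized residual whose expansion has size $S$. At expected cost $\widetilde O(S^2)$, one can construct random sets $\mathcal F_t$, one per scale, with $\mathcal F_1$ containing all indices. Membership in $\mathcal F_t$ can be tested at cost $\widetilde O(S/t)$, and
$$\mathbb E\,P[\mathcal F_t]\le8/t,\qquad \mathbb E\,P\big[g^4\mathbf 1_{\mathcal F_t^c}\big]\le22t.$$

*Proof:* Fix $t\ge2$. Start with $u=0$, write $\Delta(i)=\langle v-u,\phi_i\rangle$, and run $nZ$ trials. Whenever an accepted index has $\Delta(i)^2>t/4$, replace $u$ by $u+\Delta(i)\phi_i$. This decreases $\|v-u\|^2$ by at least $\Delta(i)^2$. Since $\|v\|^2\le n$, the expansion $u$ never has more than $4n/t$ terms.

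The conditional expected decrease in one trial is at least $Z^{-1}P[q\Delta^2\mathbf 1\{\Delta^2>t/4\}]$, and the total decrease is at most $n$. Keep the value of $u$ just before a uniformly chosen trial. It satisfies
$$\mathbb E\,P\big[q\Delta^2\mathbf 1\{\Delta^2>t/4\}\big]\le1.\tag{6}$$
Define
$$\mathcal F_t=\mathcal H_t\cup\{i:|a_i-\langle u,\phi_i\rangle|\ge\sqrt t\},$$
and note that $a_i-\langle u,\phi_i\rangle=g(i)+\Delta(i)$. The cost claims follow from Lemma 2 and (4).

On $\mathcal F_t$, either $|g|\ge\sqrt t/2$ or $|\Delta|>\sqrt t/2$. Each event has expected mass at most $4/t$, by $P[g^2]\le1$ and (6).

The indices with $|g|\le2\sqrt t$ contribute at most $4t$ to $P[g^4]$. At any other index outside $\mathcal F_t$, we have $|\Delta|>|g|/2>\sqrt t$. There (2) and (3) also give $|g|<3t/2$ and $|g|\le3q$. Hence
$$g^4\le\tfrac{3t}2\cdot3q\cdot4\Delta^2=18t\,q\Delta^2,$$
and (6) completes the proof. ■

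*Lemma 5:* Let $g,g'$ be normalized residuals with expansions of size at most $S$. There is an unbiased estimate of $P[gg']$ with variance $O(n^{-1}\log n)$ and expected cost $\widetilde O(S^2)$.

*Proof:* Apply Lemma 4 to both functions and put $\mathcal U_t=\mathcal F_t\cup\mathcal F'_t$. The sets $\mathcal G_t=\mathcal U_t\setminus\bigcup_{t'>t}\mathcal U_{t'}$ partition the indices. For each $t$, average $gg'\mathbf 1_{\mathcal G_t}$ over $nt$ fresh uniform indices, and add these averages. Given the sets, the sum is unbiased.

Membership in $\mathcal G_t$ costs $\widetilde O(S/t)$. Exact residuals are needed only for members, whose expected fraction is at most $16/t$. Each scale therefore costs $\widetilde O(nS)$.

For $t<n$, the set $\mathcal G_t$ avoids $\mathcal U_{2t}$. Since $g^2g'^2\le(g^4+g'^4)/2$, this scale contributes variance at most $44t/(nt)=44/n$. For $t=n$, the bound $P[g^2g'^2]\le4n$ gives variance at most $4/n$. ■

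### D. Estimation and Selection

**Algorithm 2** Estimation of $\mathcal C_{\rm ree}$

1. Draw $M$. Repeat steps 2–4 independently $\lceil C\log n/(n\epsilon^2)\rceil$ times.
2. Obtain $w,w'$ from two independent runs of Algorithm 1.
3. Use Lemma 5 to obtain an estimate $\widehat X$ of $P[r_wr_{w'}]/(\omega(w)\omega(w'))$.
4. Record $X=\omega(w)\omega(w')\widehat X+\mu\langle w,w'\rangle$.
5. Return the average of the recorded values.

*Theorem 4:* $\mathcal C_{\rm ree}$ has an $\epsilon$-estimator of cost $\widetilde O(\mu^{-2}+\mu^{-1}\epsilon^{-2})$, and a nonadaptive one of cost $\widetilde O(\mu^{-2}\epsilon^{-2})$.

*Proof:* Condition on a good $M$. By (1), the mean of $X$ given the two solutions is $\mathcal C_{\rm ree}+\langle e,e'\rangle$. Independence and Lemma 3 give
$$\mathbb E\langle e,e'\rangle=\|\mathbb Ee\|^2\le\epsilon/4,\qquad\mathbb E\langle e,e'\rangle^2=\|\mathbb E\,ee^{\rm T}\|_{\rm F}^2=O(1/n).$$
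By Lemma 5 and $\mathbb E[\omega(w)^2\omega(w')^2]\le49^2$, the expected conditional variance of $X$ is $O(n^{-1}\log n)$. Chebyshev's inequality shows that the average is within $\epsilon/2$ of the criterion of the reduced sample with probability $0.99$.

Each repetition has expected cost $\widetilde O(n^2)$, for a total of $\widetilde O(n^2+n/\epsilon^2)$. Stop the algorithm at $100$ times this bound. The sample reduction, $M$, Lemma 2, the averaging, and the stopping rule each fail with probability at most $0.01$.

For the nonadaptive estimator, replace the trials in Algorithm 1 by $m$ uniform indices, with $q\equiv1$. The proofs of $\|\mathbb Ee\|\le4^{-T}$ and $\mathbb E\|e\|^2\le1$ are unchanged. For a fresh uniform $i$, the variable $y_ir_w(i)$ has mean $\mathcal C_{\rm ree}-\langle A^{1/2}w^*,\mathbb Ee\rangle$ and second moment at most $2$. Average $O(\epsilon^{-2})$ copies. Each reads $O(Tm^2)$ entries, all determined by indices drawn in advance. ■

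*Theorem 5:* Theorem 4 also holds for $\mathcal C_{\rm ipe}$.

*Proof:* As a function of the regularization parameter $\zeta$, the first criterion is $f(\zeta)=\sum_j\nu_j\zeta/(\lambda_j+\zeta)$. Here $\lambda_j\ge0$ are the eigenvalues of $K/l$, and the weights $\nu_j\ge0$ sum to at most one. Let $\psi(s)=f(\mu(1+s/4))$. The bias term is
$$f(\mu)-\mu f'(\mu)=\psi(0)-4\psi'(0).$$
The function $\psi$ is analytic and bounded by one on $|s|<4$. On $[-1,1]$, it is therefore within $4^{-2k}$ of its Taylor polynomial of degree $2k$. The central difference formula
$$\psi'(0)\approx k\sum_{j=1}^k\frac{(-1)^{j-1}(k!)^2}{j\,(k-j)!\,(k+j)!}\big(\psi(j/k)-\psi(-j/k)\big)$$
is exact for that polynomial, and its weights have absolute sum at most $2k^2$. Take $k=\lceil C\log(1/\epsilon)\rceil$. Estimate the $2k+1$ values of $\psi$ to within $\epsilon/(Ck^2)$ by Theorem 4, using medians to make the total failure probability at most $0.01$. This gives the bias term to within $\epsilon/10$, for any label vector.

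For the variance term, read the whole matrix if $l^2\le C/(\mu\epsilon^2)$. Otherwise, put $G=K^2K_\mu^{-2}$ and draw a uniform sign vector $\chi$, as in [23]. The variable $\chi^{\rm T}G\chi/l$ has mean $\operatorname{trace}(G)/l$ and variance at most
$$2\|G\|_{\rm F}^2/l^2\le2\operatorname{trace}(KK_\mu^{-1})/l^2\le2/(\mu l^2).$$
It is thus within $\epsilon/2$ of its mean with probability $0.99$. It equals $1-2\mathcal C_{\rm ree}+{\rm bias}$ for the labels $\chi$, and we estimate both terms as above. ■

To select a kernel, estimate each criterion to within $\epsilon/2$ by the median of $O(\log N)$ runs, and return the minimizer. This completes the proof of Theorem 1.

## VII. Conclusion

We determined the number of kernel evaluations needed for approximate kernel selection under both criteria of [1], up to logarithmic factors, with and without adaptivity. The optimal method chooses its evaluations according to the residuals, and neither Nyström substitution nor a subsample's full kernel matrix attains its cost.

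The results are theoretical, and no experiments were performed. The algorithms use arithmetic polynomial in $1/\mu$ and $1/\epsilon$, which we have not optimized. The lower bounds concern general kernels accessed through their entries. They leave room for faster methods on structured families, such as the grid-like data for which MCM approximation was designed.

## Supplement Material: Proof of Theorem 2

We hide a sign at the end of a chain of random matrices and encode the chain in a kernel. Symbols introduced here are local, and $o(1)$ refers to $\mu\to0$. We use two standard facts.

- An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+x$, except with probability $2e^{-x^2/2}$ [24, Corollary 5.35].
- If a probability density $e^{-U}$ has $\nabla^2U\succeq I/2$, then $\operatorname{Var}f\le2\mathbb E\|\nabla f\|^2$ [25]. Hence $|\operatorname{Cov}(f,f')|\le2\operatorname{Lip}(f)\operatorname{Lip}(f')$.

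### A. A Chain With a Hidden Sign

For an integer $D$, put $k=\lceil\log_2D\rceil$, $p=C_1k^2D$, and $\theta=1/256$, where $C_1$ is a large integer constant. Take the largest $D$ with $\mu k^5D\le c_1$, for a sufficiently small constant $c_1$ chosen after $C_1$. Then $D=\Theta(\mu^{-1}\log^{-5}(1/\mu))$.

Fix $\varsigma\in\{-1,1\}$. Let $h_0=\mathbf 1\in\mathbb R^D$ and $h_k=\varsigma\mathbf 1$. Draw standard Gaussian vectors $h_1,\dots,h_{k-1}$ and standard Gaussian $p\times D$ matrices $F,G$, all independently. Denote the rows by $F_i,G_i$. Given these, draw independent signs $\zeta_{j,i}$, for $j\le k$ and $i\le p$, with means
$$\theta\sin\frac{\langle F_i,h_{j-1}\rangle}{\sqrt D}\,\sin\frac{\langle G_i,h_j\rangle}{\sqrt D}.$$
Put $Z_j=\operatorname{diag}(\zeta_{j,1},\dots,\zeta_{j,p})$ and $Y_j=\frac{\rm e}{\theta p}G^{\rm T}Z_jF$. Gaussian integration by parts gives
$$\mathbb E[Y_j\mid h]=\exp\Big(1-\frac{\|h_j\|^2+\|h_{j-1}\|^2}{2D}\Big)\frac{h_jh_{j-1}^{\rm T}}D.$$
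Given $h$ and unit vectors $x,x'$, the variables $\zeta_{j,i}\langle G_i,x'\rangle\langle F_i,x\rangle$ are independent over $i$ and have bounded subexponential norm. Apply Bernstein's inequality and a union bound over two $1/4$-nets of size at most $9^D$ [24]. This shows that $Y_j$ is within $C\theta^{-1}\sqrt{D/p}$ of its conditional mean in operator norm, except with probability $2e^{-D}$.

With probability $1-o(1)$, we also have $\|h_j\|^2/D=1+O(D^{-1/3})$ for all $j$. Writing $\bar h_j=h_j/\|h_j\|$, we conclude that the event
$$\|F\|,\|G\|\le2\sqrt p,\qquad\|Y_j-\bar h_j\bar h_{j-1}^{\rm T}\|\le\frac1{50k}\quad(1\le j\le k)\tag{7}$$
has probability $1-o(1)$.

Draw independent uniform $p\times p$ permutation matrices $\Pi_1,\dots,\Pi_k$. Define a list $W_1,\dots,W_J$ with $J=4k+2$ as follows. It starts with the column $\bar h_0$. For $j=1,\dots,k$, it continues with
$$F/\sqrt p,\qquad\Pi_jZ_j,\qquad\Pi_j^{\rm T},\qquad{\rm e}\,G^{\rm T}/(\theta\sqrt p),$$
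which, applied in this order, compose to $Y_j$. It ends with the row $\bar h_0^{\rm T}$.

On (7), products of consecutive $Y_j$ have norm at most ${\rm e}^{1/50}$. Hence every product of consecutive $W_\tau$ has norm at most an absolute constant $\Gamma\ge1$. The scalar $\gamma=W_J\cdots W_1$ satisfies
$$|\gamma-\varsigma|\le{\rm e}^{1/50}-1<0.03.$$

### B. The Kernel and Its Criteria

The feature space consists of vectors $w=(w_0,\dots,w_J)$, with block dimensions matching the chain. In particular, $w_0$ and $w_J$ are scalars. We specify a feature by the linear functional that it defines.

Put $d_\tau=w_\tau-W_\tau w_{\tau-1}$. These vectors have $\rho=\Theta(k^3D)$ coordinates in total, and $\rho/l\le\rho\mu=o(1)$. Let $\lambda^2=1/(16\Gamma^4J\rho)$. The sample contains:

- $\lfloor l/4\rfloor$ copies of each of $\lambda w_0$ and $\lambda w_J$, with label $1$;
- $\lfloor l/(2\rho)\rfloor$ copies of each coordinate of each $d_\tau/(2\Gamma)$, with label $0$;
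- zero features with label $0$ in the remaining positions.

On (7), all features have norm at most one. Let $\mathcal D_1$ and $\mathcal D_0$ be the laws of the kernel matrix for $\varsigma=1$ and $\varsigma=-1$, respectively, conditioned on (7).

Suppose $\varsigma=1$. Choose $w_0=1/\lambda$ and all $d_\tau=0$. By (1) with $w'=w$,
$$\mathcal C_{\rm ree}\le\tfrac14(0.03)^2+\mu(J+1)\Gamma^2/\lambda^2\le0.01,$$
because the last summand is $O(\mu k^5D)$. The bias term is at most $\mathcal C_{\rm ree}$, and the variance term is at most $\operatorname{rank}(K)/l\le(\rho+1)/l$. Both criteria are therefore at most $0.02$.

Suppose $\varsigma=-1$. For any $w$, telescoping gives $(w_J-\gamma w_0)^2\le\Gamma^2J\sum_\tau\|d_\tau\|^2$. Each of the $\rho$ coordinate features occupies a fraction at least $1/(4\rho)$ of the sample. With $x=\lambda w_0$ and $x'=\lambda w_J$,
$$P[r_w^2]\ge\tfrac15\big[(1-x)^2+(1-x')^2+(x'-\gamma x)^2\big]\ge\frac{(1-\gamma)^2}{5(2+\gamma^2)}\ge\frac15.$$
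The middle inequality applies Cauchy–Schwarz to $1-\gamma=(1-x')+(x'-\gamma x)-\gamma(1-x)$. Both criteria are therefore at least $0.2$.

### C. Few Signs Are Found

Removing the conditioning on (7) changes acceptance probabilities by $o(1)$, so we now work without it. Give the test $F$ and $G$, whose law does not depend on $\varsigma$, and fix its random bits.

Up to known factors, the Gram matrix of the coordinates of $d_\tau$ is $I+W_\tau W_\tau^{\rm T}$. The block between $d_{\tau+1}$ and $d_\tau$ is $-W_{\tau+1}$, and more distant blocks vanish. Entries involving points with label $1$ are known. For the factors containing a permutation, $W_\tau W_\tau^{\rm T}=I$. Thus each unknown kernel entry is a known multiple of one entry of some $\Pi_j$ or $\Pi_jZ_j$.

We may therefore let a query $(j,i,i')$ report whether $\Pi_j$ maps $i$ to $i'$. If it does, the query is a *hit* and also reports $\zeta_{j,i}$. Assume that no query is repeated. Put
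$$s=\lfloor D/\log p\rfloor,\qquad Q=\lfloor sp/15\rfloor=\Theta(kD^2)=\Theta\big(\mu^{-2}\log^{-9}(1/\mu)\big).$$
Fix all the signs. The times of the first $s$ hits determine the transcript up to the last of them, and hence prescribe $s$ distinct nonzero entries of the permutations. If $s_j$ of them belong to $\Pi_j$, they all occur with probability at most $\prod_j(p-s_j)!/p!\le({\rm e}/p)^s$. Consequently,
$$\Pr(\text{at least }s\text{ hits})\le\binom Qs\Big(\frac{\rm e}p\Big)^s\le\Big(\frac{{\rm e}^2Q}{sp}\Big)^s\le2^{-s}.\tag{8}$$

### D. Few Signs Reveal Almost Nothing

Every submatrix of $F$ or $G$ with at most $s$ rows has norm at most $4\sqrt D$, except with probability $4p^se^{-2D}=o(1)$. Fix $F,G$ with this property, and fix a transcript with fewer than $s$ hits.

The permutations are independent of the signs. The probability of the transcript is therefore a factor independent of $\varsigma$ times
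$$\mathbb E_{h_1,\dots,h_{k-1}}\exp\sum_{j=1}^k\psi_j(h_{j-1},h_j),\tag{9}$$
where, with the reported values of the signs,
$$\psi_j(h,h')=\sum_{i\text{ hit in layer }j}\log\Big(1+\theta\zeta_{j,i}\sin\frac{\langle F_i,h\rangle}{\sqrt D}\sin\frac{\langle G_i,h'\rangle}{\sqrt D}\Big).$$
The Hessian of $\log(1\pm\theta\sin x\sin x')$ has norm at most $2\theta$. The submatrix bound then gives $\|\nabla^2\psi_j\|\le32\theta=1/8$ everywhere.

Define $\Psi_1=\psi_1$ and
$$\Psi_{j+1}(u,v)=\log\mathbb E_{h\sim\mathcal N(0,I)}\exp\big(\Psi_j(u,h)+\psi_{j+1}(h,v)\big).$$
Then (9) equals $\exp\Psi_k(\mathbf 1,\varsigma\mathbf 1)$. We claim that, everywhere,
$$\|\partial_v^2\Psi_j\|\le1/4,\qquad\|\partial_u\partial_v\Psi_j\|\le4^{-j}.\tag{10}$$
This holds for $j=1$. Assume it for $j$, and consider the density in $h$ proportional to
$$\exp\big(-\|h\|^2/2+\Psi_j(u,h)+\psi_{j+1}(h,v)\big).$$
Its negative logarithm has Hessian at least $(1-\frac14-\frac18)I\succeq I/2$. Differentiating under the integral, with moments taken under this density, gives
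$$\partial_u\partial_v\Psi_{j+1}=\operatorname{Cov}(\partial_u\Psi_j,\partial_v\psi_{j+1}),\qquad
\partial_v^2\Psi_{j+1}=\mathbb E\,\partial_v^2\psi_{j+1}+\operatorname{Cov}(\partial_v\psi_{j+1},\partial_v\psi_{j+1}).$$
As functions of $h$, the two gradients have Lipschitz constants at most $4^{-j}$ and $1/8$. The covariance inequality bounds the two norms by $2\cdot4^{-j}/8=4^{-j-1}$ and $1/8+2/64\le1/4$. This proves (10).

Each $\psi_j$ is unchanged when both arguments are negated, so the same holds for $\Psi_k$. Therefore
$$2\big|\Psi_k(\mathbf 1,\mathbf 1)-\Psi_k(\mathbf 1,-\mathbf 1)\big|=\Big|\int_{-1}^1\!\!\int_{-1}^1\mathbf 1^{\rm T}\partial_u\partial_v\Psi_k(x\mathbf 1,x'\mathbf 1)\,\mathbf 1\,dx\,dx'\Big|\le4D\cdot4^{-k}\le\frac4D.$$
Every transcript with fewer than $s$ hits thus has probabilities within a factor $e^{2/D}$ under the two values of $\varsigma$. Together with (8), this shows that the two laws of the transcript are at total variation distance $o(1)$. For $\mu,\epsilon\le c_0$, the pair $\mathcal D_0,\mathcal D_1$ is therefore $Q$-hard. ■
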